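# The Sample Complexity of Objective Bayesian Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An objective Bayesian net represents the maximum entropy function that agrees with the distributions of several overlapping datasets. We ask how many observations each dataset needs, in the worst case, for this function to be estimated. The answer is governed by the *prime* sets of variables, those that cannot be disconnected by deleting variables of a single dataset. Suppose that each variable is measured together with boundedly many others and takes a fixed, sufficiently large number of values. For every such design whose largest prime set has $s$ variables, with $s$ large, the required sample size is at least $e^{\Omega(s)}$ and at most $e^{O(s\log s)}$ times a polynomial in the number of variables. Even a ring of pairwise datasets thus needs exponentially many observations. Without the degree bound we prove a dichotomy. In a class of designs with boundedly many variables per dataset, closed under deleting variables, polynomial samples suffice for every fixed number of values if and only if the paths inside prime sets have bounded length.

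## INTRODUCTION

Evidence about a population often comes from separate studies, each recording a few of the variables of interest. Objective Bayesianism combines them by adopting the probability function $P^\dagger$ of greatest entropy among those that reproduce the distribution of every study. Landes and Williamson [1, 2] investigate how to construct a Bayesian net for $P^\dagger$, an *objective Bayesian net* (OBN). They assume that the datasets are large enough for their frequencies to stand in for the population marginals. How large is that?

Each table, taken alone, is easy to estimate. Markov random fields with interactions of bounded order can also be learnt from polynomially many *joint* observations [3]. One might therefore expect moderate samples to suffice whenever the OBN is sparse. We show that this fails, and we identify the feature of the design that is responsible.

The shortcuts in [1] work by cutting the problem along variables that have been measured together. We call a set of variables prime if it admits no such cut. Our first main result (Theorem 6) concerns designs of bounded degree whose variables take a fixed, sufficiently large number of values. For each such design, the worst-case sample size is exponential in the size of the largest prime set, up to a logarithm in the exponent and a polynomial factor. The second (Theorem 8) drops the degree bound. It determines which classes of designs, with boundedly many variables per dataset and closed under deleting variables, admit polynomial samples for every fixed number of values. The lower bounds hold for all estimators. They already apply to the probability of a single event on a few variables, a probability which the exact marginals determine uniquely.

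The closest earlier work is by Straszak and Vishnoi [4], who prove polynomial stability of maximum entropy functions when the facets of the marginal polytope have small integer coefficients. Exponential ill-conditioning is known for particular zero-one matrices [5] and for array scaling [6]. Three-way tables with given two-way margins encode arbitrary rational polytopes when the number of values grows [7]. Here the number of values is fixed, and the difficulty is located in every design with the relevant structure. The hardness of computing parameters from marginals [8] is a separate, computational obstacle.

The next two sections give upper bounds. We then construct hard data along a structure called a track, and finally show that tracks occur in the designs in question.

## A GENERAL BOUND

Let $V$ be a set of $n$ variables, each with $q\ge2$ values. A *design* $\mathcal V$ is a list of distinct non-empty sets $V_1,\dots,V_h$ with union $V$, where dataset $k$ measures $V_k$. Each $V_k$ has at most $r$ elements. A set of variables is *measured* if it lies in some $V_k$. The graph $\mathcal G$ on $V$ links every measured pair. Unlike the learnt graphs in [1], it depends only on the design. The *traces* on $W\subseteq V$ are the non-empty sets $V_k\cap W$.

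A non-empty set $W\subseteq V$ is *prime* if, for every measured $S$, the induced graph $\mathcal G[W\setminus S]$ is connected or empty. This includes $S=\emptyset$. We write $s$ for the largest size of a prime set.

A probability function on $V$ is *calibrated* to a family of tables $m=(m_1,\dots,m_h)$ if its marginal on each $V_k$ is $m_k$. The family is *consistent* if such a function exists. In that case $P^\dagger(m)$ is the calibrated function of greatest entropy $H$. We define $P^\dagger_W(m)$ in the same way on $W$, using the marginals of $m$ on the traces. We write $\|\cdot\|$ for the $\ell_1$ norm, KL for relative entropy, and $d(m,m')=\max_k\|m_k-m'_k\|$.

Suppose that dataset $k$ consists of $N$ draws from $m_k$, all draws being independent. For $0<\varepsilon\le1$, the *sample complexity* $N_q(\mathcal V,\varepsilon)$ is the least $N$ for which some estimator $\hat P$ achieves $\|\hat P-P^\dagger(m)\|\le\varepsilon$ with probability at least $2/3$, for every consistent $m$.

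The first step uses the classical decomposition along complete separators [9, 10].

**Proposition 1.** *For consistent $m,m'$,*
$$\|P^\dagger(m)-P^\dagger(m')\|\le 2n\max_{W\text{ prime}}\|P_W^\dagger(m)-P_W^\dagger(m')\|.$$

**Proof:** A set $W$ that is not prime has a *split*: a partition $(A,S,B)$ with $S$ measured, $A$ and $B$ non-empty, and no edge between $A$ and $B$. Choose one with $A\cup S$ smallest.

Then $A\cup S$ is prime. Otherwise it has a split $(A',S',B')$, and the clique $S$ misses one side, say $A'$. Thus $A'\subseteq A$, and all neighbours of $A'$ in $W$ lie in $A'\cup S'$. This gives a split of $W$ with $A'\cup S'$ smaller.

Every trace on $W$ lies in $A\cup S$ or in $B\cup S$. Every calibrated $Q$ on $W$ satisfies $H(Q)\le H(Q_{A\cup S})+H(Q_{B\cup S})-H(Q_S)$, with equality when $A$ and $B$ are independent given $S$. As the data fix $Q_S$, we obtain $P_W^\dagger=P^\dagger_{B\cup S}\,P^\dagger_{A\cup S}(\cdot\mid S)$.

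For two functions glued in this way, $P=P_1P_2(\cdot\mid S)$ and $P'=P_1'P_2'(\cdot\mid S)$, the triangle inequality gives
$$\|P-P'\|\le\|P_1-P_1'\|+\|P_2-P_2'\|+\|P_S-P_S'\|\le\|P_1-P_1'\|+2\|P_2-P_2'\|.\tag{1}$$
Start with $W=V$ and continue with $B\cup S$. Each step removes at least one variable. ■

**Proposition 2.** *If the tables of the maximal traces on $W$ have $D$ cells in total, then for consistent $m,m'$,*
$$\|P_W^\dagger(m)-P_W^\dagger(m')\|\le D^{D/2+2}\,d(m,m').$$

**Proof:** Consider the zero-one matrix that maps a function on the states of $W$ to these $D$ cells. Let $A$ consist of a maximal linearly independent set of its rows.

Suppose first that $m$ and $m'$ are marginals of strictly positive functions. Along the segment between them, $p=P^\dagger_W$ has the form $\exp(A^{\mathsf T}\lambda)$ and varies smoothly. Put $\Pi=\operatorname{diag}(p)$ and $y=A\dot p$, so that $\|y\|\le D\,d(m,m')$. Then
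$$\dot p=\Pi A^{\mathsf T}(A\Pi A^{\mathsf T})^{-1}y .$$
By the Cauchy–Binet formula for weighted least squares [11], this is a convex combination of the vectors $A_B^{-1}y$, padded with zeros. Here $A_B$ ranges over the invertible submatrices formed by a set $B$ of columns, and the weights are proportional to $\det(A_B)^2\prod_{x\in B}p_x$.

Cramer's rule and Hadamard's inequality bound the entries of $A_B^{-1}$ by $D^{D/2}$. Hence $\|\dot p\|\le D^{D/2+1}\|y\|$, and integration gives the claim.

For arbitrary $m$, mix all its tables with the uniform ones, with weight $\eta\to0$. The same mixture of $P_W^\dagger(m)$ with the uniform function is calibrated to the mixed tables. So every limit point of the new maximisers is calibrated to $m$ and has entropy at least $H(P^\dagger_W(m))$. By uniqueness it equals $P_W^\dagger(m)$. Treating $m'$ likewise, the inequality passes to the limit. ■

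Empirical tables are usually inconsistent, so we use the following estimator: choose a consistent family $\tilde m$ nearest to them in the distance $d$, and return $P^\dagger(\tilde m)$.

By Hoeffding's inequality and a union bound over events, an empirical table has error above $\delta/2$ with probability at most $2^{q^r}e^{-N\delta^2/8}$. If no table does, then $d(m,\tilde m)\le\delta$. Consequently, whenever $d(m,m')\le\delta$ guarantees $\|P^\dagger(m)-P^\dagger(m')\|\le\varepsilon$, we have
$$N_q(\mathcal V,\varepsilon)\le\big\lceil 8\delta^{-2}(q^r+\ln 3h)\big\rceil.\tag{2}$$

**Corollary 3.** *Let $D$ be the largest total number of cells of the maximal traces on an unmeasured prime set, with $D=1$ if there is no such set. Then*
$$\|P^\dagger(m)-P^\dagger(m')\|\le2nD^{D/2+2}d(m,m'),\qquad N_q(\mathcal V,\varepsilon)\le\big\lceil32\,n^2D^{D+4}(q^r+\ln3h)\,\varepsilon^{-2}\big\rceil.$$

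**Proof:** On a measured set, $P_W^\dagger(m)$ is a marginal of one table and so changes by at most $d(m,m')$. Combine this with Propositions 1 and 2 and with (2). ■

The special cases of [1] behave well. A centred collection has no unmeasured prime set, so $D=1$. For pairwise datasets on a triangulated graph without $K_4$, and hence on the cc graphs of [1], prime sets have at most three elements.

## SHORT PATHS

A large prime set can still be harmless. An example is the complete bipartite graph $K_{3,n-3}$ with one dataset per edge. The reason is that it contains no long path.

**Proposition 4.** *Suppose that for no prime $W$ does $\mathcal G[W]$ contain a path on more than $\ell$ vertices. Then, for a constant $C$ depending only on $\ell$ and $q$, and for all consistent $m,m'$,*
$$\|P^\dagger(m)-P^\dagger(m')\|\le Cn^2\,d(m,m')^{1/4}.$$

**Proof:** Fix a prime $W$ and put $\delta=d(m,m')$. The constant $C$ may grow from line to line.

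Take a depth-first search tree of $\mathcal G[W]$. The set $Anc'_v$ consisting of $v$ and its ancestors has at most $\ell$ elements. Each trace $T$ is a clique, so it lies in $Anc'_v$ for its deepest vertex $v$.

Consider families $\mu=(\mu_v)$ of distributions on the sets $Anc'_v$, each marginalising to that of its parent. Such a family defines a Bayesian net $Q_\mu$ with these marginals. By the chain rule, $Q_\mu$ has greatest entropy among the functions with these marginals. Hence $P_W^\dagger(m)=Q_\mu$ for its own family $\mu$. Repeated use of (1) gives
$$\|Q_\mu-Q_{\mu'}\|\le2\sum_v\|\mu_v-\mu'_v\|.\tag{3}$$

*A bound on elementary vectors.* Attach to $v$ one real coordinate for each cell of $\mu_v$, and one for each cell of a trace with deepest vertex $v$. Call the latter *data coordinates*. There are at most $(1+2^\ell)q^\ell$ coordinates per vertex. The marginalisation conditions are homogeneous equations with coefficients $0,\pm1$, each involving only a vertex and its parent.

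A non-zero solution of minimal support is called *elementary*. We claim that the ratio of any two non-zero entries of an elementary vector is at most $C$ in absolute value. This is a simple instance of the finiteness phenomenon of multistage programming [12], and we prove it directly.

Add equations that set the coordinates outside the support to zero. The solution space is now a line. Let $L_v$ be the space of vectors at $v$ that extend to a solution of the equations within the subtree at $v$. Only finitely many systems of equations can occur between a vertex and a child. By induction on height, $L_v$ is therefore an intersection of spaces from a finite list that depends only on $\ell$ and $q$. So $L_v$ itself belongs to such a list, however many children $v$ has.

Now take two coordinates, and project the solution line onto the at most $2\ell$ vertices on their paths to the root. The projection is cut out by the equations among these vertices and the conditions of membership in their spaces $L_v$. It again belongs to a finite list, which proves the claim.

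*Moving to the new data.* Let $z$ be the solution given by $P_W^\dagger(m)$, and $z''$ the one given by any function calibrated to $m'$. Every vector in a subspace is a sum of elementary vectors whose non-zero entries agree with it in sign [13]. Decompose $z''-z$ in this way, discard the summands with no non-zero data coordinate, and add the others to $z$.

The result lies coordinatewise between $z$ and $z''$, and it has the data coordinates of $z''$. So it gives a family $\mu'$ for which $Q_{\mu'}$ is calibrated to $m'$. The data coordinates have changed by at most $n2^\ell\delta$ in total. By the claim and the agreement of signs, every coordinate has changed by at most $Cn\delta$. Thus (3) gives
$$\|Q_{\mu'}-P^\dagger_W(m)\|\le\min(2,Cn^2\delta).\tag{4}$$

*Comparing entropies.* Fano's inequality, applied to an optimal coupling, gives $|H(P)-H(Q)|\le Cn\|P-Q\|^{1/2}$. Hence
$$H(P_W^\dagger(m'))\ge H(Q_{\mu'})\ge H(P_W^\dagger(m))-Cn^2\delta^{1/2}.$$
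Exchanging $m$ and $m'$ shows that the two maxima differ by at most $Cn^2\delta^{1/2}$. Csiszár's Pythagorean inequality [14] now gives
$$\mathrm{KL}\big(Q_{\mu'}\,\|\,P_W^\dagger(m')\big)\le H(P_W^\dagger(m'))-H(Q_{\mu'})\le Cn^2\delta^{1/2}.$$
Pinsker's inequality and (4) yield $\|P_W^\dagger(m)-P_W^\dagger(m')\|\le Cn\delta^{1/4}$. Apply Proposition 1. ■

**Sample Complexity.** By (2), such designs satisfy $N_q(\mathcal V,\varepsilon)\le C(n^2/\varepsilon)^8(q^r+\ln3h)$. Since $h\le(n+1)^r$, this is polynomial in $n$ and $1/\varepsilon$ for fixed $\ell,q,r$.

## TRACKS

We now turn to lower bounds. The hard distributions contain a random position $J$ and a random bit $Y$. Each position switches on three *sites*, and each of these stores $Y$. A dataset sees $Y$ only if it contains an active site, and then it cannot tell which position activated that site. The data therefore reveal only certain sums of the biases of $Y$ at different positions. We arrange that these sums determine the biases through a nearly singular linear system.

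A *track* of length $L$ and load $M$ consists of non-empty sets of variables $B_1,\dots,B_L$ (blocks) and $E_1,\dots,E_L$ (sites), and a subgraph $F$ of $\mathcal G$. With $U$ the union of all blocks and sites, we require:

- **(T1)** Each $B_\tau$ and each $B_\tau\cup B_{\tau+1}$ is connected in $\mathcal G$. Each variable lies in at most $M$ blocks and at most $M$ sites.
- **(T2)** Each $E_i$ is measured. If $i>M$, then $E_i$ meets some $B_\tau$ with $i-M<\tau\le i$.
- **(T3)** If $E_i\subseteq V_k$, then $V_k$ meets no $B_\tau$ with $i<\tau\le i+6$, and contains no $E_{i'}$ with $0<|i-i'|\le5$.
- **(T4)** $F$ is connected, contains $U$ and has maximum degree at most $M$. For each $k$, the set $U\setminus V_k$ lies within one component of $F-V_k$.

Condition (T4) is where primeness will enter. It lets the tables enforce a global linear equation without disclosing its terms. For this we use additive secret sharing and random flows, as in Chaum's dining cryptographers protocol [15].

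**Theorem 5.** *There are absolute constants $c,C,\varepsilon_0>0$, and for each $M$ a number $q_M$, with the following property. Let $\mathcal V$ have a track of length $L\ge12$ and load $M$. Let $q\ge q_M$ and $0<\varepsilon\le\varepsilon_0$. Then there are consistent families $m^+,m^-$ and an event $\mathcal E$, depending on one site and at most two further variables, such that:*

*(a) $Q^+(\mathcal E)-Q^-(\mathcal E)=3\varepsilon$ for all functions $Q^\pm$ calibrated to $m^\pm$;*

*(b) $\mathrm{KL}(m_k^+\|m_k^-)\le C\varepsilon^2\,1.1^{-L}$ for every $k$, and $m_k^+=m_k^-$ unless $V_k$ contains a site.*

*If $h'$ of the sets $V_k$ contain a site, then $N_q(\mathcal V,\varepsilon)\ge c\,1.1^L/(h'\varepsilon^2)$.*

**Proof:** All constants denoted by $C$ in this proof are absolute.

*The linear system.* Put $j_0=\lfloor L/2\rfloor$. For each integer $j$ define
$$R_j=\begin{cases}\{j-5,\ j-4,\ j\}&j<j_0,\\ \{j-5,\ j-4,\ j-3\}&j=j_0,\\ \{j-6,\ j-5,\ j-1\}&j>j_0.\end{cases}$$
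Each $R_j$ lies in $[j-6,j]$ and has diameter at most $5$. It contains exactly one element $i_\gamma(j)$ of each residue class $\gamma$ modulo $3$. The *positions* are $j=6,\dots,L$, and for these $R_j\subseteq\{1,\dots,L\}$.

Represent $R_j$ by $\sum_{i\in R_j}x^i$. For $j\ne j_0$ this is a shift of
$$1+x+x^5=(1+x+x^2)\,f(x),\qquad f(x)=1-x^2+x^3,$$
and every shift occurs exactly once. For $j=j_0$ it is $x^{j_0-5}(1+x+x^2)$.

The indicator vectors of $R_6,\dots,R_L$ are linearly independent. Indeed, a linear relation among them reads $t\,x^{j_0-5}+f(x)g(x)=0$ after division by $1+x+x^2$. Evaluating at a root of $f$ gives $t=0$, and then $g=0$.

They are, however, nearly dependent. The only real root of $f$ lies in $(-0.76,-0.75)$. The product of the roots is $-1$, so the other two have modulus above $1.14$. Hence $1/f$ has a Laurent expansion $\sum_{e\in\mathbb Z}\beta_ex^e$ around the unit circle with $|\beta_e|\le C\,0.9^{|e|}$. Define
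$$u_{j_0}=1,\qquad u_j=-\beta_{j-j_0}\ \ (j<j_0),\qquad u_j=-\beta_{j-j_0-1}\ \ (j>j_0).$$
By the factorisation above, $\sum_{j\in\mathbb Z}u_j\sum_{i\in R_j}x^i=0$. Restricting to positions omits only terms with $|j-j_0|\ge L/2-6$. So
$$\rho_i:=\sum_{6\le j\le L,\ i\in R_j}u_j\qquad\text{satisfies}\qquad\sum_i|\rho_i|\le C\,0.9^{L/2}.\tag{5}$$

*The distributions.* Let $Z=\sum_{j=6}^L(|u_j|+1/L)$ and $\pi_j=(|u_j|+1/L)/Z$. Then $1\le Z\le C_0$ for an absolute constant $C_0$. Put $\varepsilon_0=1/(6C_0)$, so that $3\varepsilon|u_j|\le\pi_j/2$.

We define two probability functions $P^\pm$ on $V$. First draw a position $J$ and a bit $Y$ with
$$P^\pm(J=j,\,Y=y)=\tfrac12\big(\pi_j\pm(-1)^y\,3\varepsilon u_j\big).$$
The remaining steps are the same for both signs. Set
$$b_\tau=\mathbf 1[J\ge\tau],\qquad a_i=\mathbf 1[i\in R_J],\qquad y_i=a_iY,$$
and call site $i$ *active* if $a_i=1$.

Let $\nu=M+6$. Every variable in $B_\tau$ stores $b_\tau$. The variables in $E_i$ each store a *share* in $\mathbb Z_\nu^2$. These shares are uniform subject to having sum $(a_i,y_i)$, independently for different $i$.

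For each residue class $\gamma$ modulo $3$, the following equations hold modulo $\nu$:
$$\sum_{i\equiv\gamma}a_i=1,\qquad\sum_{i\equiv\gamma}i\,a_i=i_\gamma(6)+\sum_{\tau=7}^Lb_\tau\big(i_\gamma(\tau)-i_\gamma(\tau-1)\big),\qquad\sum_{i\equiv\gamma}y_i=\sum_{i\equiv\gamma+1}y_i.\tag{6}$$
The right side of the middle equation telescopes to $i_\gamma(J)$.

These nine equations are affine in the stored bits and shares. Assign each share to its holder, each $b_\tau$ to one variable of $B_\tau$, and the constants to one variable of $U$. Then (6) takes the form $\sum_vg_v=0$. Here the *charge* $g_v\in\mathbb Z_\nu^9$ is a function of what $v$ stores, and $g_v=0$ outside $U$.

Orient the edges of $F$. Label them by elements of $\mathbb Z_\nu^9$, uniformly among all labellings whose net outflow at each $v$ is $g_v$. Such flows exist because $F$ is connected and the charges sum to zero. Each variable also stores the labels of its incident edges.

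The value of a variable is the list of everything it stores, and variables outside $F$ are constant. At most $q_M=2^M\nu^{11M}$ values are needed. Let $m^\pm$ be the marginals of $P^\pm$.

*What the tables imply.* Let $Q$ be calibrated to $m^\pm$. Any condition on a measured set that holds surely under $P^\pm$ also holds surely under $Q$.

By (T1), all copies of $b_\tau$ therefore agree, and $1=b_1=\dots=b_6\ge b_7\ge\dots\ge b_L$. So $J=\sum_\tau b_\tau$ is a position. It has law $\pi$, since the mean of each $b_\tau$ is measured. Define $(a_i,y_i)$ as the sum of the shares on $E_i$. By (T2), it is one of $(0,0),(1,0),(1,1)$, with the same law as under $P^\pm$. The two ends of each edge of $F$ agree on its label, and the outflow at each vertex is its charge. Summing over the vertices gives (6).

Fix a class $\gamma$. By the first equation in (6), it contains at least one active site. The expected number of active sites in it is $1$, as under $P^\pm$. So it surely contains exactly one, say $I$.

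Next, $I<J+M$. This is clear if $I\le M$. For $i>M$, take $\tau$ as in (T2). Under $P^\pm$, $a_i=1$ implies $J\ge i\ge\tau$ and so $b_\tau=1$. The implication from $a_i=1$ to $b_\tau=1$ is a condition on the measured set $E_i$. It therefore holds under $Q$, and it gives $J\ge\tau>i-M$.

Since $i_\gamma(J)\ge J-6$, we obtain $I<i_\gamma(J)+\nu$. The second equation in (6) says that $I\equiv i_\gamma(J)$ modulo $\nu$. Hence $I\le i_\gamma(J)$. The means of $I=\sum_{i\equiv\gamma}ia_i$ and of $i_\gamma(J)$ are the same as under $P^\pm$, where they coincide. Thus $I=i_\gamma(J)$ surely.

So the active sites under $Q$ are exactly those in $R_J$. By the third equation in (6), they carry a common bit $Y$. Put $t_j=Q(J=j,Y=0)-Q(J=j,Y=1)$. The measured law of $(a_i,y_i)$ gives
$$\sum_{j:\ i\in R_j}t_j=\pm3\varepsilon\rho_i\qquad\text{for every }i.$$
By linear independence, $t_j=\pm3\varepsilon u_j$ for all positions $j$.

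Let $\mathcal E$ be the event that $b_{j_0}=1$, $b_{j_0+1}=0$ and $(a_{j_0-5},y_{j_0-5})=(1,0)$, with each of the two bits read from one fixed variable. Up to a null set this is the event $J=j_0$, $Y=0$. Therefore $Q(\mathcal E)=(\pi_{j_0}\pm3\varepsilon)/2$, which proves (a).

*What one dataset sees.* Fix $k$. Let $\xi$ list the bits $b_\tau$ of the blocks that meet $V_k$, and the pairs $(a_i,y_i)$ of the sites contained in $V_k$. We claim that the values of the variables in $V_k$ arise from $\xi$ by a randomisation that does not depend on the sign.

This is clear for the shares, since any proper subset of the shares of a site is uniform whatever their sum. For the flow, compare two charge vectors $g,g'$ that agree on $V_k$. Their difference sums to zero and is supported on $U\setminus V_k$. By (T4), it is the outflow of a flow on $F-V_k$. Adding this flow is a bijection between the flows for $g'$ and those for $g$, and it changes no edge incident with $V_k$. So the law of the labels seen by $V_k$ depends only on the charges in $V_k$. This proves the claim.

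It remains to compare the two laws of $\xi$. By (T3), at most one site inside $V_k$ is active. When none is, $\xi$ is a function of $J$, and its values have the same probabilities for both signs.

When site $i\,$ with $E_i\subseteq V_k$ is active, we have $i\le J\le i+6$. By (T3), this fixes every bit $b_\tau$ in $\xi$. Only two values of $\xi$ remain, one for each value $y$ of $Y$. Their probabilities are
$$\tfrac12\big(\alpha_i\pm(-1)^y\,3\varepsilon\rho_i\big)\ \ge\ \frac{\alpha_i}4\ \ge\ \frac1{4LZ},\qquad\text{where }\alpha_i=\sum_{j:\ i\in R_j}\pi_j .$$
Randomisation does not increase relative entropy, which is in turn at most the $\chi^2$ divergence. With (5) we get
$$\mathrm{KL}(m_k^+\|m_k^-)\le CL\varepsilon^2\sum_i\rho_i^2\le CL\varepsilon^2\,0.9^L\le C\varepsilon^2\,1.1^{-L}.$$
This proves (b).

*Testing.* We finish with Le Cam's two-point argument [16]. By (a), an estimate of $P^\dagger$ within $\varepsilon$, or merely of $P^\dagger(\mathcal E)$, identifies the sign. To do so with probability $2/3$, the two laws of the entire sample must have total variation distance at least $1/3$. By Pinsker's inequality, their relative entropy is then at least $2/9$. By (b), it is at most $Nh'C\varepsilon^2\,1.1^{-L}$. ■

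The tables $m^\pm$ contain zeros, but the lower bound for $P^\dagger$ also holds for strictly positive populations. Mix both families with a sufficiently small amount of the uniform tables. By Proposition 2, the two values of $P^\dagger(\mathcal E)$ still differ by more than $2\varepsilon$. By convexity, the relative entropies in (b) do not increase.

## SPARSE DESIGNS

When $\mathcal G$ has bounded degree, every large prime set carries a track as long as the set itself. The upper and lower bounds then nearly meet.

**Theorem 6.** *For every $\Delta\ge2$ there are $q_0$ and $s_0$ with the following property. Let $\mathcal V$ be any design whose graph has maximum degree at most $\Delta$ and whose largest prime set has $s\ge s_0$ elements. For $q\ge q_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$\frac{1.05^{\,s}}{\varepsilon^2}\ \le\ N_q(\mathcal V,\varepsilon)\ \le\ C\,e^{Cs\ln s}\,\frac{n^2\ln(n+1)}{\varepsilon^2},$$
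*where $C$ depends only on $\Delta$ and $q$. The upper bound holds for all $s$, all $q\ge2$ and all $0<\varepsilon\le1$.*

**Proof:** Each dataset measures at most $\Delta+1$ variables, and each variable lies in at most $2^\Delta$ of the $V_k$. So $h\le n2^\Delta$ and $D\le s2^\Delta q^{\Delta+1}$. Corollary 3 gives the upper bound.

For the lower bound, let $W$ be a prime set of size $s$, and put $F=\mathcal G[W]$. All blocks and sites will lie in $W$, so (T4) follows from primeness.

Walk around a spanning tree of $F$, and let $w_1,\dots,w_s$ be the first $s$ terms of the walk. Each vertex occurs at most $\Delta$ times. Put $B_\tau=\{w_\tau\}$.

Let $M_0=11\Delta(\Delta+1)+1$ and assume $s\ge M_0$. We choose $E_1,\dots,E_s$ in order. At step $i$, consider the $M_0$ consecutive indices ending at $\max(i,M_0)$. Pick one of them, $\tau$, such that

- $w_\tau$ is neither equal nor adjacent to any of $w_{i+1},\dots,w_{i+6}$, and
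- $w_\tau$ lies in none of $E_{i-5},\dots,E_{i-1}$.

Terms with indices out of range are ignored. These conditions exclude at most $11(\Delta+1)$ vertices, and hence fewer than $M_0$ indices. Let $E_i$ be a maximal trace on $W$ that contains $w_\tau$.

If $E_i\subseteq V_k$, then $V_k\cap W=E_i$ by maximality. This set is a clique containing $w_\tau$, so it misses $w_{i+1},\dots,w_{i+6}$. It can contain another maximal trace $E_{i'}$ only if $E_{i'}=E_i$, which the second condition rules out for $0<|i-i'|\le5$. This proves (T3).

A variable can lie in $E_i$ only if it is equal or adjacent to the chosen $w_\tau$. This leaves at most $\Delta(\Delta+1)$ values of $\tau$, each available at no more than $2M_0$ steps. So (T1) and (T2) hold with $M=2M_0\Delta(\Delta+1)$.

We have a track of length $s$ whose load depends only on $\Delta$, and $h'\le s2^\Delta$. Theorem 5 gives $N_q(\mathcal V,\varepsilon)\ge c\,1.1^s/(s2^\Delta\varepsilon^2)$. This is at least $1.05^s/\varepsilon^2$ for large $s$. ■

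**Sample Complexity.** Fix $\Delta$, $q\ge q_0$ and $\varepsilon\le\varepsilon_0$. Polynomially many observations suffice when $s=O(\log n/\log\log n)$, and they do not suffice when $s/\log n\to\infty$.

The simplest hard design is the *ring*, in which the datasets measure the edges of a cycle. Deleting one vertex or two adjacent vertices leaves a path, so $s=n$. Its OBN needs at most two parents per vertex, yet estimating it takes exponentially many observations. Binary variables do not remove the difficulty.

**Corollary 7.** *There are designs with arbitrarily many binary variables, two variables per dataset, bounded degree and bounded treewidth, for which $N_2(\mathcal V,\varepsilon)\ge e^{cn}/\varepsilon^2$ whenever $0<\varepsilon\le\varepsilon_0$. Here $c>0$ is absolute.*

**Proof:** Take a long ring on $L$ variables with $q_0$ values each. The proof of Theorem 6 gives a track of length $L$, and Theorem 5 gives families $m^\pm$.

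Introduce a binary indicator for each value of each variable, and one for each cell of each edge table. For every edge, form the group consisting of its own indicators and those of its two ends. Measure all pairs within each group. This design has $O(L)$ variables, bounded degree and bounded treewidth. Each new table is an image of an old one, so it obeys the bound in Theorem 5(b).

Under any calibrated function, the indicators of an edge table are mutually exclusive and their means sum to one. So exactly one of them is on. The pair tables then force the indicators of both ends to match it. Every calibrated function thus comes from a calibrated function on the ring. Theorem 5(a) and the testing argument apply as before. ■

## HEREDITARY CLASSES

We now allow unbounded degree. The *restriction* of a design to $W\subseteq V$ is the design formed by the distinct traces on $W$. A class of designs is *hereditary* if it is closed under restriction.

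**Theorem 8.** *Let $\mathcal C$ be a hereditary class of designs with at most $r\ge2$ variables per dataset.*

*(i) Suppose that the paths inside prime sets have bounded length throughout $\mathcal C$. Then for every fixed $q$, $N_q(\mathcal V,\varepsilon)$ is bounded on $\mathcal C$ by a polynomial in $n$ and $1/\varepsilon$.*

*(ii) Otherwise $\mathcal C$ contains designs with arbitrarily large $n$ for which*
$$N_q(\mathcal V,\varepsilon)\ge\varepsilon^{-2}\exp\big(c\,n^{1/(r+1)}\big)$$
*for all $q\ge q_0$ and $0<\varepsilon\le\varepsilon_0$. Here $q_0$ and $c>0$ depend only on $r$.*

The proof uses two results from graph theory.

- Galvin, Rival and Sands [17] show that for every $t$, a graph with a sufficiently long path contains a $K_{t,t}$ subgraph or an induced path on $t$ vertices.
- Baswana, Choudhary and Roditty [18] show that every directed graph with a source $a$ has a spanning subgraph of in-degree at most $2^r$ with the following property. After deleting any set of at most $r$ vertices other than $a$, the same vertices are reachable from $a$ in the subgraph as in the original graph. (This follows from their version for edge deletions by splitting each vertex into an edge.)

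**Proof:** Part (i) follows from Proposition 4 and (2). For (ii), by [17] the prime sets of $\mathcal C$ contain arbitrarily large subgraphs $K_{t,t}$ or arbitrarily long induced paths. In each case we find, for arbitrarily large $L$, a restriction with $O(L^{r+1})$ variables and a track of length $L$ whose load depends only on $r$. Since $h'\le(n+1)^r$, Theorem 5 then gives the result.

*Large complete bipartite subgraphs.* Let $L$ be a multiple of $2(r+1)$, and restrict to the vertices of a $K_{t,t}$ with $2t=L^r$. Divide each side into groups of $r+1$ vertices, and list the groups alternately from the two sides. Let $F$ join consecutive groups completely. Its degree is at most $2r+2$. Deleting at most $r$ vertices leaves a vertex in every group, so it leaves $F$ connected. This gives (T4).

Take a Hamiltonian path of the $K_{t,t}$ and cut it into $L$ subpaths of equal length. Suppose that one subpath contains none of the maximal traces on the whole path. Then every trace on that subpath has at most $r-1$ elements, and we repeat the procedure with that subpath.

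At each stage we have a path on $L^{r'}$ vertices whose traces have at most $r'$ elements. We cannot reach $r'=1$, because the edges of a path are measured. So at some stage each of the $L$ subpaths $B_1,\dots,B_L$ contains a maximal trace on their union $U$. Let $E_i$ be such a trace in $B_i$. If $E_i\subseteq V_k$, then $V_k\cap U=E_i$. Conditions (T1)–(T3) follow.

*Long induced paths.* Let $W$ be prime, and let $\Lambda$ be a longest induced path in $\mathcal G[W]$. Let its vertices be $w_1,\dots,w_\lambda$, with ends $a$ and $b$. Put $L=\lfloor\lambda/2\rfloor$ and $B_i=E_i=\{w_{2i-1},w_{2i}\}$. Each $V_k$ is a clique, so it meets $\Lambda$ in at most two consecutive vertices. This gives (T1)–(T3).

For each measured $S\subseteq W\setminus\{a,b\}$, choose a shortest path $\Lambda_S$ from $a$ to $b$ in $\mathcal G[W\setminus S]$. It exists by primeness. It is induced, so it has at most $\lambda$ vertices.

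Collect the paths $\Lambda_S$ for all measured sets $S$ that can be built from $\emptyset$ by repeatedly adding an interior vertex of the current $\Lambda_S$. There are at most $1+\lambda+\dots+\lambda^r$ of them. Every measured set $S'$ that misses $a$ and $b$ is avoided by a collected path. To see this, start with $S=\emptyset$, and add a vertex of $\Lambda_S\cap S'$ as long as there is one.

Restrict the design to the set $W_0$ of vertices on $\Lambda$ and on the collected paths. Then $|W_0|\le3\lambda^{r+1}$.

Direct each edge of $\mathcal G[W_0]$ both ways and apply [18] with source $a$. Reverse the resulting subgraph and apply [18] with source $b$. Forgetting directions, we obtain a subgraph of degree at most $2^{r+1}$ in which no measured set missing $a$ and $b$ separates them. Add $\Lambda$, and let $F$ be the component that contains it.

If deleting $V_k$ breaks $\Lambda$ into two pieces, then these contain $a$ and $b$ respectively, and so they are joined in $F-V_k$. Otherwise what remains of $\Lambda$ is connected. This gives (T4) with load $2^{r+1}+2$. ■

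## CONCLUSIONS AND FUTURE RESEARCH

Cutting a data integration problem along jointly measured variables saves computation, as [1] observed. We have shown that such cuts also control how much data the problem needs. For designs of bounded degree, with a fixed and sufficiently large number of values per variable, the worst-case sample size is exponential in the size of the largest piece that cannot be cut, up to a logarithm in the exponent and a polynomial factor. For hereditary classes with boundedly many variables per dataset, long paths inside such pieces are the only obstacle to polynomial samples for every fixed number of values.

This bears on the planning of studies. A long ring of pairwise datasets needs exponentially many observations. If one also measures the chords of a triangulation of the ring, all prime sets have at most three elements and polynomially many suffice.

Three questions remain open:

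1. We do not know whether the factor $\ln s$ in Theorem 6 is ever necessary.
2. Our classifications require a large fixed number of values. Corollary 7 shows that binary designs can be hard, but it does not say which ones are.
3. The hard populations are specially constructed. It would be useful to have a test, computable from the observed tables, that certifies the accuracy of an OBN on a hard design.
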